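# Exact Game Implementation: What Lies Beyond Equitable Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party who cannot change the rules of a game can still steer it by promising payments. Exact Game Implementation asks whether nonnegative promises within a given budget can make the undominated strategies coincide with prescribed desired ones. For $n$ players with at most $k$ strategies each, Chen et al. (2023) solved this problem in $2^{O(nk\log k)}$ time, up to polynomial factors, on what they call equitable games.

We determine how far their result extends. The cost they compute is correct whenever at least two players have an undesired strategy. For general games, however, the optimal running time is $2^{\Theta(nk^2)}$ for every $n\ge3$, assuming the Exponential Time Hypothesis (ETH). The lower bound holds even if every strategy is desired. For two players we obtain the lower bound $2^{\Omega(k^2/\log k)}$ under ETH. We also show that the two-player problem is NP-hard if one player has three strategies, and polynomial-time solvable if one player has two. Finally, we prove that the problem is in NP, as Chen et al. conjectured.

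## 1 Introduction

Incentives are used to discourage bad options, but also to keep good ones alive. A network operator may want several routes to remain reasonable choices, and a buyer may want several suppliers to stay in the market. Such a designer needs every unwanted strategy to be dominated and every wanted strategy to be undominated.

Monderer and Tennenholtz (2004) formalized this task as *exact implementation*. The designer promises each player a nonnegative payment at each strategy profile. The cost is the largest total payment at a profile of undominated strategies. Promises at other profiles are free, because they never have to be honored.

Monderer and Tennenholtz proposed a polynomial-time algorithm, which Eidenbenz et al. (2011) found to be suboptimal and replaced by an exponential search. Chen et al. (2023) proved NP-hardness for two players. They also observed that the search may leave one desired strategy dominated by another. They repaired it for *equitable* games, in which each player has at least as many undesired opponent profiles as desired strategies. For $n$ players with at most $k$ strategies each, their algorithm takes $k^{nk}$ time up to polynomial factors.

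Equitability looks like a technical assumption. We ask whether it can be removed without slowing the algorithm down.

**Contribution.** Call a player *restricted* if it has an undesired strategy. Every equitable game has at least two restricted players. We show that this much weaker condition already makes the cost computed by Chen et al. correct (Theorem 5.1). Each of the two remaining cases contains a new obstruction.

With one restricted player, the problem is NP-hard even for two players, one of whom has three strategies and utility zero everywhere (Theorem 3.1). The earlier reduction needs unboundedly many strategies for both players. Three is the exact threshold, since the two-player problem is polynomial-time solvable whenever one player has at most two strategies (Theorem 5.2).

Our main result concerns games with no restricted player, where the only task is to make all strategies undominated. Here the running-time bound of Chen et al. would be polynomial. Yet this case is NP-hard, and under ETH it requires $2^{\Omega(nk^2)}$ time for every $n\ge3$ (Theorem 4.1). We give a matching $2^{O(nk^2)}$-time algorithm for all games (Theorem 5.1). Thus, for three or more players and under ETH, removing equitability raises the exponent from $O(nk\log k)$ to $\Theta(nk^2)$.

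For two unrestricted players, the optimal time under ETH is $2^{\Theta(k^2)}$ if $k$ is the size of the smaller strategy set. If $k$ bounds both strategy sets, we prove the lower bound $2^{\Omega(k^2/\log k)}$, and the logarithmic gap remains open. All these ETH bounds also apply to approximating the cost within a factor smaller than 2.

Our algorithms yield short certificates as well. This confirms the conjecture of Chen et al. that Exact Game Implementation is in NP.

**Further related work.** Monderer and Tennenholtz (2004) assume that all players are restricted and that no desired strategy dominates another. The input condition of Eidenbenz et al. (2011), $\mathcal O_{-i}\subset\mathcal X_{-i}$ for all $i$, amounts to having two restricted players when read as a proper inclusion. Deng, Tang, and Zheng (2016) proved hardness of the non-exact problem, in which desired strategies may be dominated. Its zero-cost case is related to weak saddles, which are NP-hard to find even in zero-sum games (Brandt, Brill, and Suksompong 2026). The non-exact problem is trivial when all strategies are desired.

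Geometrically, we choose points from boxes so that all of them are Pareto optimal. Van der Hoog et al. (2022) study Pareto fronts of such imprecise points with different aims. One of our reductions uses the routing argument of Beneš (1964). Routing an instance through a fixed network is a known technique in probabilistically checkable proofs (Polishchuk and Spielman 1994) and in ETH lower bounds (Curticapean et al. 2025).

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. For vectors, $\le$ is the coordinatewise order, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and $\mathbf 1$ is the all-ones vector. We write $p\succ q$ if $p\ge q$ and $p\ne q$. A family of vectors is an *antichain* if it has no members with $p\succ q$. Repeated vectors are allowed.

A *game* $G$ has players $[n]$ with $n\ge2$, finite strategy sets $X_i$, profiles $\mathcal X=X_1\times\dots\times X_n$, and utility functions $U_i\colon\mathcal X\to\mathbb Q$, given as tables. The set of profiles of the players other than $i$ is $\mathcal X_{-i}$. In $U_i(a,y)$ the strategy of player $i$ always comes first, also in two-player games. The *vector* of $a\in X_i$ is $u_i(a)=(U_i(a,y))_{y\in\mathcal X_{-i}}$. Strategy $a$ *dominates* $b$ if $u_i(a)\succ u_i(b)$.

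A *payment promise* consists of functions $V_i\colon\mathcal X\to\mathbb R_{\ge0}$. The *modified game* has utilities $U_i+V_i$.

> **Exact Game Implementation**
>
> **Instance:** A game $G$, nonempty sets $O_i\subseteq X_i$ of desired strategies with product $\mathcal O$, and a rational budget $\delta\ge0$.
>
> **Question:** Is there a payment promise with $\sum_iV_i(o)\le\delta$ for all $o\in\mathcal O$ such that, for each $i$, the undominated strategies of $i$ in the modified game are exactly those in $O_i$?

Undominated profiles always form a product set, so it is no loss that $\mathcal O$ is one. We write $|I|$ for the input length. An instance is *equitable* if $|O_i|\le|\mathcal X_{-i}\setminus\mathcal O_{-i}|$ for all $i$. Player $i$ is *restricted* if $O_i\ne X_i$.

**Properties of exact implementations.** Domination is a strict partial order on a finite set, which gives the following.

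**Observation 2.1.** *The undominated strategies of player $i$ are exactly those in $O_i$ if and only if the vectors of the desired strategies form an antichain and each undesired strategy is dominated by a desired one.*

We also use that vectors with equal coordinate sums form an antichain. Our basic tool is an elementary separation fact.

**Lemma 2.2.** *Let $\ell_j\le h_j$ be vectors in $\mathbb R^d$ for $j\in[m]$. There is an antichain $w_1,\dots,w_m$ with $\ell_j\le w_j\le h_j$ if and only if there are no $j,j'$ with $\ell_j\succ h_{j'}$.*

*Proof.* If $\ell_j\succ h_{j'}$, then every choice has $w_j\succ w_{j'}$.

Conversely, let $M>0$. Put $\phi(t)=t$ for $t\le0$ and $\phi(t)=Mt$ for $t>0$, and define
$$f(p)=\min_{j\in[m]}\ \sum_{c\in[d]}\phi\big(p(c)-\ell_j(c)\big).$$
Then $f$ is continuous, $p\succ q$ implies $f(p)>f(q)$, and $f(\ell_j)\le0$ for all $j$. By assumption, each $h_{j'}$ either equals $\ell_j$ or exceeds it in some coordinate. So for large $M$ we have $f(h_{j'})\ge0$ for all $j'$. Choose $w_j$ on the segment from $\ell_j$ to $h_j$ with $f(w_j)=0$. These vectors form an antichain. ∎

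**Lemma 2.3.** *An instance with no restricted player is positive if and only if there are functions $B_i\colon\mathcal X\to\mathbb R_{\ge0}$, called shares, with $\sum_iB_i\le\delta$ everywhere and*
$$u_i(a)\not\succ u_i(b)+B_i(b,\cdot)\qquad\text{for all } i\in[n]\text{ and }a,b\in X_i.\tag{1}$$

*Proof.* Given a solution, take $B_i=V_i$. Since payments are nonnegative, a violation of (1) would make $a$ dominate $b$ in the modified game. Given shares, apply Lemma 2.2 to each player $i$ with $\ell_b=u_i(b)$ and $h_b=u_i(b)+B_i(b,\cdot)$, and promise $V_i(b,\cdot)=w_b-u_i(b)$. ∎

Next, suppose that exactly one player $i$ is restricted. For $a\in O_i$, call $h_a=u_i(a)+\delta\mathbf 1$ the *ceiling* of $a$. A vector $p$ is *safe* if $p\not\succ h_a$ for all $a\in O_i$. Every vector below a safe vector is safe. We say that $a\in O_i$ *absorbs* a set $J\subseteq X_i\setminus O_i$ if
$$u_i(a)\vee\bigvee_{x\in J}u_i(x)$$
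is safe and at most $h_a$.

**Lemma 2.4.** *An instance in which only player $i$ is restricted is positive if and only if*

*(i) $u_i(x)\not\ge h_a$ for all $x\in X_i\setminus O_i$ and $a\in O_i$, and*

*(ii) $X_i\setminus O_i$ can be partitioned into possibly empty sets $J_a$, $a\in O_i$, such that each $a$ absorbs $J_a$.*

*Proof.* Consider a solution, and let $w_a$ be the modified vector of $a\in O_i$. Every profile in which $i$ plays $a$ is desired, so $u_i(a)\le w_a\le h_a$. The vectors $w_a$ form an antichain and are therefore safe. Put each undesired $x$ into $J_a$ for some desired $a$ that dominates it in the modified game. Then $w_a\succ u_i(x)$. This gives (ii). It also gives (i), since $u_i(x)\ge h_{a'}$ would make $w_a$ unsafe.

Conversely, let $\ell_a=u_i(a)\vee\bigvee_{x\in J_a}u_i(x)$. If $\ell_a=u_i(x)$ for some $x\in J_a$, then by (i) each ceiling exceeds $\ell_a$ in some coordinate. In that case move $\ell_a$ slightly towards $h_a$, so that this remains true. Now each $\ell_a$ is safe, is at most $h_a$, and satisfies $\ell_a\succ u_i(x)$ for all $x\in J_a$.

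Lemma 2.2 gives an antichain with $\ell_a\le w_a\le h_a$. Raise the vector of each $a\in O_i$ to $w_a$, and promise player $i$ nothing for undesired strategies. For each other player, fix an opponent profile in which $i$ plays an undesired strategy. Use promises against that profile to equalize the coordinate sums of the player's vectors. These promises lie outside $\mathcal O$, so the cost is at most $\delta$. Observation 2.1 completes the proof. ∎

**Example.** Let two players each have strategies $a$ and $b$, with utility 1 for playing $a$ and 0 for playing $b$. Let all strategies be desired. Every budget $\delta>1$ suffices: promise $\delta$ to a player who is alone in playing $b$. Budget 1 does not suffice. With that budget, $b$ can only be undominated by tying with $a$ everywhere, and then both players must receive 1 at $(b,b)$. So the infimum of the feasible budgets need not be attained.

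## 3 Exact Game Implementation Is NP-hard for Two Players, One with Three Strategies

In this section the designer never has to pay anyone but player 1. The difficulty is that raising one desired strategy may push it above the ceiling of another.

**Theorem 3.1.** *Exact Game Implementation is NP-hard for two players, even if player 2 has three strategies, all desired, and utility 0 everywhere.*

*Proof.* We reduce from the following NP-hard problem (Garey, Johnson, and Stockmeyer 1976).

> **Planar Vertex Cover**
>
> **Instance:** A planar graph $H$ with $\nu$ vertices and at least one edge, and an integer $K\in[\nu]$.
>
> **Question:** Are there $K$ vertices that together touch every edge?

We use a theorem of Schnyder (1989; 1990). For a planar graph one can compute in polynomial time three linear orders of the vertices such that, for each edge $uv$ and each vertex $w\notin\{u,v\}$, some order puts $w$ before both $u$ and $v$.

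Let $q_v\in\{2,4,\dots,2\nu\}^3$ list twice the ranks of $v$ in these orders. For an edge $e=uv$ put $p_e=q_u\wedge q_v$. Then
$$p_e\le q_w\iff w\in e.\tag{2}$$
Call a point $z\in\{0,1,\dots,2\nu\}^3$ *exposed* if $z\not\le q_v$ for all $v$. Let $Z$ be the set of minimal exposed points.

Put $\delta=2\nu+2$. Player 1 has the following strategies:

- for each edge $e$, an undesired strategy with vector $p_e$;
- $K$ desired *selectors*, each with vector $0$ and hence ceiling $\delta\mathbf 1$;
- for each $z\in Z$, a desired *blocker* with vector $z-\delta\mathbf 1$ and hence ceiling $z$.

The construction takes polynomial time. The blockers are meant to keep each selector below some point $q_v$. We must check that they cannot dominate edge strategies themselves.

**Claim 3.2.** *For all edges $e$ and all $z\in Z$ we have $p_e\not\le z$.*

*Proof of Claim 3.2.* Suppose that $p_e\le z$. Then all coordinates of $z$ are positive. For $c\in[3]$, let $z^c$ arise from $z$ by decreasing coordinate $c$ by one. By minimality, $z^c\le q_{v_c}$ for some vertex $v_c$. Since $z$ is exposed, $z(c)=q_{v_c}(c)+1$, which is odd. The three vertices $v_c$ are distinct, because $z^c\vee z^{c'}=z$ for $c\ne c'$. The coordinates of $p_e$ are even, so $p_e\le z-\mathbf 1\le q_{v_c}$ for each $c$. By (2), the edge $e$ has three endpoints, a contradiction. ∎

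For the forwards direction, let $v_1,\dots,v_K$ be a vertex cover. A vector that is at most some $q_v$ is not at least any ceiling. This gives Lemma 2.4(i). It also shows that each blocker, whose vector is negative, absorbs the empty set. Assign each edge $e$ to a selector $j$ with $v_j\in e$. The vectors of selector $j$ and of its edges are all at most $q_{v_j}$, so the selector absorbs these edges. By Lemma 2.4, the instance is positive.

For the backwards direction, take a partition as in Lemma 2.4(ii). By Claim 3.2, no blocker receives an edge. Consider a selector that receives a nonempty set $J$. The grid point $p=\bigvee_{e\in J}p_e$ is safe. If $p$ were exposed, then $p\ge z$ for some $z\in Z$, and $p\ne z$ by Claim 3.2. This contradicts safety. Hence $p\le q_v$ for some $v$, and by (2) this vertex touches every edge in $J$. The selectors thus yield a vertex cover of size at most $K$. ∎

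## 4 Making All Strategies Undominated Needs a Quadratic Exponent under ETH

ETH states that, for some $\varepsilon>0$, no algorithm decides 3-SAT with $\nu$ variables in $O(2^{\varepsilon\nu})$ time.

**Theorem 4.1.** *Fix a rational $\delta$ with $1<\delta<2$. Consider Exact Game Implementation with budget $\delta$, with $\mathcal O=\mathcal X$, and with utilities in $\{0,\dots,4\}$. This problem is NP-hard for every fixed $n\ge2$. If ETH holds, there is a constant $c>0$ such that it cannot be solved*

*(a) in $2^{cnk^2}|I|^{O(1)}$ time for any fixed $n\ge3$, where $k=\max_i|X_i|$;*

*(b) in $O(2^{cnk^2})$ time for unbounded $n$ and any sufficiently large fixed bound $k$ on $\max_i|X_i|$;*

*(c) in $2^{ck^2}|I|^{O(1)}$ time for $n=2$, where $k=\min_i|X_i|$;*

*(d) in $2^{ck^2/\log k}|I|^{O(1)}$ time for $n=2$, where $k=\max_i|X_i|$.*

The games we construct do not depend on $\delta$. So the infimum cost is at most 1 in positive instances and at least 2 in negative ones. The same bounds therefore hold for approximating it within any factor below 2.

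The idea is that a player with $k$ strategies may have $\Theta(k^2)$ dominations to undo. Each must be undone at some profile, and the budget at a profile suffices for only one player. We first make this precise and then give three constructions.

### 4.1 Allocating Profiles

A *demand* of player $i$ is a pair $(a,b)$ of its strategies with $U_i(a,y)>U_i(b,y)$ for all $y$. The profile $(b,y)$ *serves* this demand if $U_i(a,y)-U_i(b,y)=1$.

**Lemma 4.2.** *An instance with integer utilities, $\mathcal O=\mathcal X$, and $1<\delta<2$ is positive if and only if each profile can be allocated to one player so that every demand is served by a profile allocated to its player.*

*Proof.* Take shares as in Lemma 2.3. At each profile, at most one player has a share of at least 1. Allocate the profile to that player, or arbitrarily if there is none. For a demand $(a,b)$ of player $i$, condition (1) gives some $y$ with
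$$2>B_i(b,y)\ge U_i(a,y)-U_i(b,y)\ge1.$$
So $(b,y)$ serves the demand and is allocated to $i$.

Conversely, give every player the share $(\delta-1)/n$ at every profile, plus 1 at the profiles allocated to it. For each pair $(a,b)$ there is then some $y$ with $U_i(b,y)+B_i(b,y)>U_i(a,y)$. For a demand, use an allocated profile that serves it. For any other pair, use a $y$ with $U_i(a,y)\le U_i(b,y)$. ∎

We reduce from an orientation form of satisfiability.

> **Edge Assignment**
>
> **Instance:** A simple bipartite graph with sides $L,R$ and maximum degree at most 3, and for each vertex $v$ two nonempty, possibly equal, sets $D_{v,1},D_{v,2}$ of edges at $v$.
>
> **Question:** Can each edge be given to one of its endpoints so that every $v$ receives an edge of $D_{v,1}$ and an edge of $D_{v,2}$?

An instance is *basic of size $s$* if $|L|,|R|\le s$ and, for each $v\in L$, both sets consist of all edges at $v$.

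**Lemma 4.3.** *Edge Assignment is NP-hard on basic instances. Under ETH there is $c_0>0$ such that basic instances of size $s$ cannot be decided in $O(2^{c_0s})$ time.*

*Proof.* By the sparsification lemma, ETH also holds with the number of clauses in place of the number of variables (Impagliazzo, Paturi, and Zane 2001). It thus suffices to give a linear-size reduction from 3-SAT.

Remove tautologies and repeated literals, and eliminate pure literals. Following Tovey (1984), replace the occurrences of each variable by fresh copies joined in a cycle of implications. Each variable now occurs at most three times, with both signs, and at most once per clause.

Take the incidence graph, with the clauses in $L$ and the variables in $R$. The sets of a variable are the pairs consisting of one positive and one negative occurrence. There are one or two such pairs.

Given a satisfying assignment, give true occurrences to their clauses and false ones to their variables. Conversely, in a solution no variable gives away both a positive and a negative occurrence. So all occurrences given to clauses can be made true simultaneously. ∎

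We say that a game *encodes* an Edge Assignment instance if each edge $e$ has a distinct *edge profile* $x^e$ and each vertex has an *owner* among the players, such that:

1. Adjacent vertices have different owners.
2. For each player $i$, the sets of profiles serving the individual demands of $i$ are, up to repetition, exactly the sets $\{x^e: e\in D_{v,j}\}$ with $v$ owned by $i$ and $j\in[2]$.

Giving $e$ to an endpoint corresponds to allocating $x^e$ to that endpoint's owner. By Lemma 4.2, an encoding game with integer utilities is therefore a positive instance exactly when the encoded instance is.

A *group* is a nonempty set of at most $r$ vertices from one side, where $r$ will be chosen below. For a group $g$, we list all sets $D_{v,j}$ with $v\in g$ as $D^g_1,\dots,D^g_{2r}$, repeating sets if necessary.

### 4.2 Three or More Players

*Proof of Theorem 4.1(a) and (b).* Take a basic instance of size $s$. Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$, and suppose that $s\le mr^2$.

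Partition $L$ into at most $mr$ groups and distribute them among the players $1,\dots,m$, at most $r$ groups each. Do the same with $R$ and the players $m+1,\dots,2m$. This defines the owners. Each group touches at most $3r$ edges. So we can greedily color the edges with colors from $[6r]$ such that edges touching a common group have different colors.

The strategies of a player $i\le2m$ are its groups and the *tests* $1,\dots,2r$. Player $n$ has strategy set $[6r]$. If $n$ is even, player $n-1$ has the single strategy 1. The players after $2m$ have utility 0 and hence no demands.

In the profile $x^e$, the owners of the two endpoints of $e$ play the groups containing those endpoints. Player $n$ plays the color of $e$, and everyone else plays 1. If $e$ touches a group of player $i$, then $x^e_{-i}$ shows the other group of $e$ and its color. Hence
$$x^e_{-i}\ \text{ determines } e \text{ among the edges touching groups of } i.\tag{3}$$

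For $i\le2m$, a group $g$ of $i$, and a test $j$, put
$$U_i(g,y)=\begin{cases}1&\text{if }(g,y)\text{ is an edge profile},\\0&\text{otherwise,}\end{cases}$$
$$U_i(j,y)=\begin{cases}2&\text{if }y=x^e_{-i}\text{ for some group }g'\text{ of }i\text{ and }e\in D^{g'}_j,\\3&\text{otherwise.}\end{cases}$$

Every pair $(j,g)$ is a demand. There are no others: when all opponents play 1, all groups yield 0 and all tests yield 3. A profile $(g,y)$ serves $(j,g)$ exactly when $U_i(g,y)=1$ and $U_i(j,y)=2$. By (3), these two conditions refer to the same edge, and that edge touches only one group of $i$. So the serving profiles are the $x^e$ with $e\in D^g_j$, and the game encodes the instance.

For (a), fix $n$ and take $r=\lceil\sqrt{s/m}\rceil$, so that $k=6r$. The reduction takes polynomial time, which proves NP-hardness for $n\ge3$. For $s\ge m$ we have $r^2\le4s/m$. Together with $n\le4m$ this gives $nk^2\le576s$. If $c\le c_0/1000$, an algorithm as in (a) contradicts Lemma 4.3.

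For (b), fix $k\ge6$. Take $r=\lfloor k/6\rfloor\ge k/12$, $m=\lceil s/r^2\rceil$, and $n=2m+1$. For $s\ge r^2$ we have $n\le6s/r^2$ and hence $nk^2\le864s$. Writing down the game takes time
$$k^ns^{O(1)}\le2^{864s(\log_2k)/k^2}s^{O(1)},$$
which is $O(2^{c_0s})$ if $k$ is large enough. Again $c\le c_0/1000$ gives a contradiction. ∎

### 4.3 Two Players, One with Few Strategies

*Proof of Theorem 4.1(c).* Take a basic instance of size $s$ and put $r=\lceil\sqrt s\rceil$. Each vertex of $R$ shares a neighbor with at most six others. Greedily color $R$ with seven colors so that vertices with a common neighbor have different colors. Partition each color class into at most $r$ groups.

Player 1 owns $L$ and has the strategies $L\cup\{z_1,\dots,z_7\}$. Player 2 owns $R$. Its strategies are the groups and the tests $(\gamma,j)\in[7]\times[2r]$, so it has at most $21r$ strategies. For an edge $e=uv$ with $u\in L$ and $v$ in group $g$, put $x^e=(u,g)$. These profiles are distinct, since the neighbors of $u$ have different colors.

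Player 1 has utility 2 whenever it plays some $z_\beta$. Otherwise it has utility 1 at edge profiles and 0 elsewhere. The strategies in $L$ tie against tests, so the demands of player 1 are the pairs $(z_\beta,u)$ with $u\in L$. Such a demand is served exactly by the profiles of the edges at $u$.

The utilities of player 2 are as follows.

| Player 2 plays | against $u\in L$ | against $z_\beta$ |
|---|---|---|
| group $g$ | 1 if $(u,g)$ is an edge profile, else 0 | 2 if $g$ has color $\beta$, else 0 |
| test $(\gamma,j)$ | 2 if an edge at $u$ lies in $D^{g'}_j$ for a group $g'$ of color $\gamma$, else 3 | 4 if $\gamma=\beta$, else 2 |

Any two groups tie against $z_\beta$ for a color $\beta$ that neither has, and so do any two tests. A group never yields more than a test. A test $(\gamma,j)$ and a group of color $\beta\ne\gamma$ tie against $z_\beta$.

The remaining pairs are $((\gamma,j),g)$ with $g$ of color $\gamma$. These are demands, and their difference is 2 against every $z_\beta$. Each $u\in L$ has at most one neighbor of color $\gamma$. So the difference against $u$ is 1 exactly when an edge at $u$ lies in $D^g_j$. The game therefore encodes the instance.

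The reduction takes polynomial time, which proves NP-hardness for $n=2$. Since $\min_i|X_i|^2=O(s)$, Lemma 4.3 gives (c) for small enough $c$. ∎

### 4.4 Two Players, Both with Few Strategies

Now many vertices must share a strategy on both sides. We route the edges through a regular network, so that few tests suffice.

*Proof of Theorem 4.1(d).* Take a basic instance of size $s\ge2$, and let $d$ be minimal with $4^d\ge s$. Put $\Sigma=\{0,1\}^2$. Name the vertices of $L$ by distinct words in $\Sigma^d$, and likewise those of $R$. For words $u,z\in\Sigma^d$ and $0\le j\le d$, write
$$\sigma_j(u,z)=u_{j+1}\cdots u_d\,z_1\cdots z_j.$$
The next claim is the routing argument of Beneš.

**Claim 4.4.** *In polynomial time we can find a word $z^e\in\Sigma^d$ for each edge $e=uv$, where $u\in L$ and $v\in R$, such that for every $j$ the maps $e\mapsto\sigma_j(u,z^e)$ and $e\mapsto\sigma_j(v,z^e)$ are both at most three-to-one.*

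*Proof of Claim 4.4.* For $j=0$ this is the degree bound. Suppose that the first $j<d$ letters are chosen. Form a bipartite multigraph in which $e$ joins $\sigma_j(u,z^e)$ on the left to $\sigma_j(v,z^e)$ on the right, each with its first letter deleted. Its maximum degree is at most 12. By König's edge-coloring theorem, we can properly color its edges with the 12 colors $\Sigma\times[3]$. Let $z^e_{j+1}$ be the first component of the color of $e$. At each vertex of the multigraph, each letter is used at most three times, as required. ∎

*Subdividing the edges.* Replace each edge $e=uv$ by a path $u=w_0,w_1,\dots,w_{2d+1}=v$. Both sets of an inner vertex consist of its two edges. In the sets of $u$ and $v$, replace $e$ by the first and last edge of the path, respectively.

The $2d$ inner vertices need $2d$ of the $2d+1$ edges. So at most one end of the path can receive an edge, and either end can. The new instance is therefore equivalent to the old one.

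Vertex $w_\lambda$ has *level* $\lambda$. Player 1 owns the even levels and player 2 the odd levels. For $0\le j\le d$, give $w_j$ the word $\sigma_j(u,z^e)$ and give $w_{2d+1-j}$ the word $\sigma_j(v,z^e)$. By Claim 4.4, at most three vertices have the same level and word.

*Labeling the vertices.* Let $t=\lceil\sqrt{2d+2}\rceil$ and $P=\{0,1\}^d\times[t]$. Place the levels in order along a Hamiltonian path of the $t\times t$ grid. A level is then a pair of numbers, and a word in $\Sigma^d$ is a pair of binary words. Thus each vertex $w$ gets a pair $(\pi_1(w),\pi_2(w))\in P^2$, and at most three vertices get the same pair.

Call two elements of $P$ *close* if their numbers differ by at most 1 and their words are equal or related by a shift. Here a shift deletes the first bit of one of the words and appends a bit. Each element is close to at most 15 elements. If $w$ and $w'$ are adjacent, then $\pi_i(w)$ is close to $\pi_i(w')$ for $i=1,2$.

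The *place* of an edge $ww'$, with $w$ owned by player 1, is $(\pi_1(w),\pi_2(w'))$. The edges with a given place have at most $3\cdot15=45$ endpoints owned by either player. Each vertex has at most three edges. So we can greedily find a vertex coloring $\chi$ with $3\cdot44+1=133$ colors such that distinct vertices with the same owner have different colors whenever they have edges with a common place.

Give each vertex $w$ owned by player $i$ the *label*
$$\rho(w)=(\pi_i(w),\chi(w))\in Q,\qquad\text{where } Q=P\times[133].$$
For an edge $e=ww'$ with $w$ owned by player 1, put $x^e=(\rho(w),\rho(w'))$. This pair determines the place of $e$, and the colors then determine its endpoints. So the edge profiles are distinct.

The *pattern* of $D_{w,j}$ is the set $\{\rho(w'):ww'\in D_{w,j}\}$. It consists of at most three labels whose first components are all close to one element of $P$. Hence only $O(|P|)$ patterns occur. Let $\mathcal S$ consist of these patterns and the empty set. Call $(b,S)\in Q\times\mathcal S$ *required* for player $i$ if $i$ owns a vertex with label $b$ that has a set with pattern $S$.

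*The game.* Both players have the strategy set $Q\cup\mathcal S$. The utilities of player $i$ are as follows.

| Player $i$ plays | against $y\in Q$ | against $S'\in\mathcal S$ |
|---|---|---|
| $b\in Q$ | 1 if the resulting profile is an edge profile, else 0 | 0 if $(b,S')$ is required for $i$, else 2 |
| $S\in\mathcal S$ | 2 if $y\in S$, else 3 | 2 if $S=S'$, else 4 |

Any two labels tie against the empty set. A pair $(S,S')$ is not a demand, as we see when the opponent plays $S$. A label never yields more than a member of $\mathcal S$. If $(b,S)$ is not required, then $S$ and $b$ tie against $S$.

Finally, suppose that $(b,S)$ is required because of a set $D_{w,j}$. Then $(S,b)$ is a demand, and its difference is at least 2 against every member of $\mathcal S$. Playing $b$ against the labels in $S$ gives exactly the profiles of the edges in $D_{w,j}$. So these are exactly the profiles that serve the demand, and the game encodes the subdivided instance.

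Both players have $k=O(2^d\sqrt d)=O(\sqrt{s\log s})$ strategies, and $k\ge\sqrt s$. Hence $k^2/\log k=O(s)$, and Lemma 4.3 gives (d) for small enough $c$. This completes the proof of Theorem 4.1. ∎

## 5 Matching Algorithms for Exact Game Implementation

We now show that the exponents in Theorem 4.1(a)–(c) are optimal up to constant factors, and that the number three in Theorem 3.1 cannot be lowered.

For a map $F_i\colon X_i\setminus O_i\to O_i$ and $o\in\mathcal O$, put
$$V^{F_i}(o)=\max\big(\{0\}\cup\{U_i(x,o_{-i})-U_i(o_i,o_{-i}) : F_i(x)=o_i\}\big).$$
The algorithm of Chen et al. (2023), which simplifies that of Eidenbenz et al. (2011), computes
$$\delta^*=\min_{F_1,\dots,F_n}\ \max_{o\in\mathcal O}\ \sum_iV^{F_i}(o).$$

**Theorem 5.1.** *Exact Game Implementation is in NP and can be solved in $2^{O(nk^2)}|I|^{O(1)}$ time, where $k=\max_i|X_i|$. Moreover:*

*(i) If at least two players are restricted, the instance is positive if and only if $\delta\ge\delta^*$. This can be decided in $\prod_{i\ge2}|X_i|^{|X_i|}\cdot|I|^{O(1)}$ time.*

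*(ii) If only player $i$ is restricted, $3^{|X_i\setminus O_i|}|I|^{O(1)}$ time suffices.*

*(iii) If there are two players and neither is restricted, $2^{O(|X_2|^2)}|I|^{O(1)}$ time suffices.*

*Proof.* We distinguish cases by the number of restricted players.

**Case 1: At least two players are restricted.** Necessity of $\delta\ge\delta^*$ follows as in Chen et al. Given a solution, let $F_i(x)$ be a desired strategy that dominates $x$ in the modified game. Then $V_i\ge V^{F_i}$ on $\mathcal O$.

For sufficiency, take maps attaining $\delta^*$ and consider a player $i$. The set $Y=\mathcal X_{-i}\setminus\mathcal O_{-i}$ is nonempty. Promise $V^{F_i}$ on $\mathcal O$ and nothing for undesired strategies of $i$. For $a\in O_i$, let $T(a)$ be the sum of the modified utilities of $a$ against $\mathcal O_{-i}$. Raise the utility of $a$ against each $y\in Y$ to $M-T(a)/|Y|$, where $M$ is so large that all these numbers exceed all original utilities.

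Now $F_i(x)$ dominates $x$ for each undesired $x$. All desired strategies have coordinate sum $M|Y|$, so their vectors form an antichain. By Observation 2.1, the implementation is exact, and its cost is $\delta^*$.

The maps $F_i$ form an NP certificate. To decide the instance, enumerate $F_2,\dots,F_n$ and check that the remaining budget $\delta-\sum_{i\ge2}V^{F_i}$ is nonnegative on $\mathcal O$. Since $V^{F_1}$ is a maximum over undesired strategies, each value $F_1(x)$ can then be sought separately.

**Case 2: Only player $i$ is restricted.** The partition in Lemma 2.4 is a certificate. To find one, process the desired strategies in turn. Store all subsets of $X_i\setminus O_i$ that can be distributed among the strategies processed so far, with each strategy absorbing its part. Each step examines $3^{|X_i\setminus O_i|}$ pairs of disjoint sets.

**Case 3: No player is restricted.** Scale the utilities and $\delta$ to integers, and consider shares as in Lemma 2.3. The *gaps* of the share $B_i(b,y)$ are the integers $U_i(a,y)-U_i(b,y)$ for $a\in X_i$. They include 0. Condition (1) depends only on whether each share is below, equal to, or above each of its gaps.

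For each share, let $g$ be its largest gap that does not exceed it. If the share is larger than $g$, replace it by $g+1/n$. This preserves all comparisons. If a share is replaced at some profile, then the $n$ numbers $g$ at that profile sum to less than $\delta$, and hence to at most $\delta-1$. So the budget is still respected. Each share of player $i$ thus has at most $2|X_i|$ candidate values, which gives a polynomial-size certificate.

To find suitable shares, process the profiles in turn, trying at most $(2k)^n$ combinations of candidates at each. For each triple $(i,a,b)$, keep two bits. They record whether
$$U_i(b,y)+B_i(b,y)-U_i(a,y)$$
has been positive, and whether it has been negative, at a profile $(b,y)$ processed so far. At the end, the triple violates (1) exactly if a negative value has occurred and no positive one. There are at most $4^{nk^2}$ states, so all reachable states can be computed in the claimed time.

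For (iii), put $\kappa=|X_2|$ and keep bits only for player 2. Process all $\kappa$ profiles with the same strategy $b$ of player 1 at once, trying at most $(2\kappa)^\kappa$ choices of $B_2$. Increasing a share never violates (1), so we may put $B_1=\delta-B_2$. Discard a choice if $B_1$ is negative somewhere or a triple $(1,a,b)$ violates (1). Both checks involve only the current profiles. There are at most $4^{\kappa^2}$ states, which proves (iii). ∎

By (i), equitable two-player games are tractable whenever one player has a bounded number of strategies. For general games, Theorem 3.1 leaves only the bound two, and that case is tractable.

**Theorem 5.2.** *Exact Game Implementation can be solved in polynomial time for two players if one of them has at most two strategies.*

*Proof.* Let $|X_2|\le2$. By Theorem 5.1, we may assume that only player 1 is restricted. We regard the vectors of player 1 as points in the plane, duplicating the coordinate if $|X_2|=1$.

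First check Lemma 2.4(i), and check that each desired strategy absorbs the empty set. Both conditions are necessary. It then suffices to distribute the distinct maximal vectors $p_1,\dots,p_r$ of undesired strategies, since any other undesired strategy can accompany one above it. Order these vectors by increasing first coordinate, and hence by decreasing second coordinate. By Lemma 2.4(i), each $p_j$ is safe.

For $a\in O_1$, let $I_a$ be the set of indices $j$ such that $a$ absorbs $\{p_j\}$. Call an interval $[j,j']$ of indices *safe* if $p_j\vee p_{j'}$ is safe. This vector is the maximum of all vectors in the interval, so subintervals of safe intervals are safe.

**Claim 5.3.** *Each $I_a$ is an interval, possibly empty. Strategy $a$ absorbs a set with least index $j$ and greatest index $j'$ if and only if $[j,j']$ is safe and contained in $I_a$.*

*Proof of Claim 5.3.* Write $u=u_1(a)$, and let $j<l<j'$ with $j,j'\in I_a$. Then $p_l\le p_j\vee p_{j'}\le h_a$. If $u(1)\ge p_l(1)$, then $u\vee p_l\le u\vee p_j$. If $u(2)\ge p_l(2)$, then $u\vee p_l\le u\vee p_{j'}$. Otherwise $u\vee p_l=p_l$. In each case $u\vee p_l$ is safe, so $l\in I_a$.

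For the second statement, the vector to be tested is $u\vee p_j\vee p_{j'}$. In the plane, the maximum of three vectors equals the maximum of some two of them. So this vector is safe and at most $h_a$ exactly when all three pairwise maxima are. ∎

It remains to cover $[r]$ by safe intervals, using for each $a$ at most one interval, which must lie in $I_a$. We proceed greedily. Let $j$ be the first uncovered index. Among the unused strategies $a$ with $j\in I_a$, choose one for which $I_a$ ends first, and reject if there is none. Give it the longest safe interval that starts at $j$ and lies in $I_a$.

For correctness, suppose that the unused strategies can cover $[j,r]$. We may assume that their nonempty intervals partition $[j,r]$. If $a$ has no interval, add the greedy one. If the interval of $a$ contains $j$, extend it to the greedy one.

Otherwise, some $a'\ne a$ covers $j$, and $a$ has a later interval. Exchange the two intervals. The earlier one lies in $I_a$, because $I_a$ contains both $j$ and the later one. The later one lies in $I_{a'}$, because $j\in I_{a'}$ and $I_{a'}$ ends no earlier than $I_a$. Now extend the interval of $a$ to the greedy one.

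In every case, some solution uses the greedy choice. The theorem follows by induction. ∎
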